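\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem*{ex}{Example}
\newcommand{\fn}[1]{\mbox{\textsc{#1}}\,}
\newcommand{\win}{\mathit{in}}
\newcommand{\wout}{\mathit{out}}
\newcommand{\old}{\mathit{old}}
\newcommand{\nil}{\mathit{nil}}

\title{Eliminating Negation, Sorts and Constraining Equations\\
from Unification Grammars over Acyclic Feature-Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether a harder feature theory lets a unification
grammar describe more. We consider finite acyclic feature-graphs, in which
equality is identity of nodes. We prove that negation, disjunction and all
sorts definable in monadic second-order logic can be removed from any
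grammar, leaving only conjunctions of path equations. The same holds for
the constraining equations of Lexical-Functional Grammar. The constituent
structure trees are preserved, up to the label of the root. It follows
that, for off-line parsable grammars, a theory of non-elementary complexity
yields exactly the languages that Trautwein's quadratic time theory yields
with a regular grammar.

In contrast, weak subsumption is decidable in polynomial time, but cannot
be removed from off-line parsable grammars, unless the unsatisfiability of
branching programs with $N$ variables and $m$ nodes can be decided in
nondeterministic time $2^{N/2}m^{O(1)}$.
\end{abstract}

\section{Introduction}

Feature theories come in many strengths. Conjunctions of path equations can
be solved in almost linear time. Disjunction and negation make
satisfiability NP-complete \cite{kr90,smolka92}, and recursive constraints
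make it harder still \cite{bs93}. Trautwein \cite{trautwein95} argued that
such results say little about grammars. He combined the simplest of these
theories, $F_L$, with a fixed regular grammar and obtained an NP-hard
language. He also explained, by examples, why the complexity of a theory
need not be a lower bound for its grammars. This raises a question that his
paper does not address. If the simple theory already gives hard languages,
what does a grammar gain from a harder theory?

It gains nothing from disjunction, because a rule can be split into
several rules. The case of negation is different. Whether two nodes are
equal may depend on equations that are arbitrarily far away in the tree,
and a further equation can only make more nodes equal. The constraining
equations of Lexical-Functional Grammar (LFG) \cite{kb82} seem even further
out of reach. They ask whether some piece of information has been supplied,
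without supplying it.

We give two answers, both for finite acyclic feature-graphs. First, we will
prove that these devices add no generative power. Every grammar with
negation and monadic second-order sorts, and every grammar with
constraining equations, can be converted into a grammar over $F_L$ with the
same trees, up to the label of the root (Theorem~\ref{Tmain}). If the
grammar is off-line parsable, its language is also generated by an off-line
parsable regular grammar over $F_L$ (Theorem~\ref{Tclass}). Thus theories
that range from quadratic time to non-elementary complexity define one
class of languages. Second, we will prove that a polynomial time theory,
weak subsumption, leads out of this class, unless the unsatisfiability of
branching programs has nondeterministic algorithms that run in about the
square root of the time of exhaustive search (Theorem~\ref{Tweak}). Under
that hypothesis, the easier theory gives languages that the harder one
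does not.

The closest earlier results that we know are of two kinds. Ramsay
\cite{ramsay90} and Pulman \cite{pulman96} compile various notations, such
as Boolean combinations of finitely many values, into pure unification.
These encodings do not cover inequations between arbitrary nodes, and
Johnson \cite{johnson97} notes the difficulty that pure unification has with
the uses of constraining equations. On the other hand, unrestricted
grammars simulate Turing machines \cite{johnson88}, and Torenvliet and
Trautwein \cite{tt95} generate every language in NP with derivations of
polynomial length. Their result removes negation from an off-line parsable
grammar, but it gives up both the trees and off-line parsability. Our
construction adds no derivation steps at all.

The idea is to let unification arrange all variables that denote one node
in a cycle, although no rule knows which variables these are. The cycle is
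an Euler tour, as in \cite{tv85}, and it is assembled in the manner of
difference lists. The new point is that the tour of a node carries the
tours of its successors. Once the tours exist, the acyclicity test of $F_L$
does the rest.

The paper is organized as follows. Section~\ref{Sprel} fixes the notation,
and Section~\ref{Srich} introduces the two extensions of $F_L$.
Section~\ref{Sgain} eliminates them. Section~\ref{Sweak} treats weak
subsumption, and Section~\ref{Sconc} concludes.

\section{Preliminaries}\label{Sprel}

\paragraph{Feature theory.}
Each grammar comes with a finite set $L$ of attributes and a finite set $A$
of constants. A \emph{feature-graph} is a finite acyclic directed graph
whose edges are labeled with attributes, such that no node has two outgoing
edges with the same label. The constants are distinct nodes without
outgoing edges. We do not need a root. Acyclicity is also required by the
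algorithm \textsc{FeatureGraphSat} of \cite{trautwein95}, and it is
essential for us.

A \emph{path term} $ps$ consists of a variable or constant $s$ and a
sequence $p$ of attributes, which are followed from right to left. Given
values for the variables, the \emph{equation} $ps\doteq qt$ is true if both
paths exist and end in the same node. The formulas of $F_L$ are the
conjunctions of equations.

With the help of new variables, such a formula $\Phi$ can be written with
\emph{primitive} equations $x\doteq y$, $x\doteq a$ and $fx\doteq y$. Let
$\sim$ be the least equivalence relation on variables and constants that
contains the equations of the first two kinds and obeys the rule
\begin{equation}\label{Econg}
 \text{if $x\sim x'$, and $fx\doteq y$ and $fx'\doteq y'$ occur in $\Phi$,
 then $y\sim y'$.}
\end{equation}
The \emph{principal graph} $M_\Phi$ has the classes of $\sim$ as nodes, and
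an $f$-edge from the class of $x$ to the class of $y$ for every equation
$fx\doteq y$. The following is standard; see \cite[Section~5]{smolka92},
and \cite{huet76} for the time bound.

\begin{fact}\label{Fprinc}
The formula $\Phi$ is satisfiable if, and only if, $M_\Phi$ is a
feature-graph. In that case $M_\Phi$ maps homomorphically into every model
of $\Phi$, so an equation that is true in $M_\Phi$ is true in all models.
For fixed $L$, satisfiability is decidable in $O(n\log n)$ steps of a
random access machine, where $n$ is the length of $\Phi$.
\end{fact}

\paragraph{Unification grammars.}
A \emph{rule} is a context-free rewrite rule together with a formula. The
variable $x_0$ belongs to the left-hand side, and $x_1,\ldots,x_k$ belong to
the non-terminals on the right-hand side. All other variables are
\emph{local}. A \emph{grammar} is a finite set of rules with a start
symbol. As in \cite{tt95}, several rules may have the same rewrite part.

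A \emph{derivation} is a constituent structure tree with a rule at every
non-terminal node. Its formula is the conjunction of the formulas of these
rules. Here the $x_i$ of a mother is the $x_0$ of her $i$-th non-terminal
daughter, and local variables are renamed apart. The derivation is
\emph{valid} if its formula is satisfiable. The \emph{trees} of a grammar
are the constituent structure trees of its valid derivations, and its
\emph{language} is the set of their yields.

We assume that the start symbol occurs on no right-hand side. This is
arranged by giving a new start symbol copies of the rules of the old one,
which changes only the label of the root. A grammar is \emph{off-line
parsable} if its rewrite rules allow no detour $B\Rightarrow^+B$.

It is convenient to let a non-terminal carry a fixed tuple of variables
instead of a single one. The next fact leads back to the format of
\cite{trautwein95}.

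\begin{fact}\label{Fwrap}
A grammar over $F_L$ with tuples and local variables can be converted into
one without them that has the same rewrite rules and the same trees.
\end{fact}
\begin{proof}
Take new attributes. Replace the $j$-th variable of the $i$-th non-terminal
by $\fn{arg}_{\!j}\,x_i$, and a local variable $y$ by
$\fn{loc}_{\!y}\,x_0$. A model of the old formula of a derivation is
extended with one new node for each non-terminal node of the tree, with
edges to the values of its variables. Conversely, a model of the new
formula provides values for all old variables that occur in an equation.
\end{proof}

\section{Two rich feature theories}\label{Srich}

In this section we will extend $F_L$ in two directions. The first extension
asks for some model of a more expressive formula. The second inspects the
principal graph. We will then show that the second subsumes the first.

\paragraph{Negation and sorts.}
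Every node of a feature-graph unfolds into a finite tree. A \emph{sort} is
a sentence of monadic second-order logic about such trees, with a binary
relation for each attribute and a unary relation for each constant. For a
sort $R$, the formula $R(x)$ is true if the tree of $x$ satisfies $R$.

\begin{defin}
The formulas of $F^+$ are the Boolean combinations of equations and
formulas $R(x)$.
\end{defin}

The formula $\neg(x\doteq y)$ says that $x$ and $y$ are different nodes,
even if their trees are equal. The formula $\neg(fx\doteq fx)$, written
$fx{\uparrow}$, says that $x$ has no $f$-edge. Read over our feature-graphs,
$F^+$ contains the logic of Kasper and Rounds \cite{kr90} and the
quantifier-free constraints of Smolka \cite{smolka92}. Modal formulas
without reentrance, also with the master modality of \cite{bs93}, can be
written as sorts. The satisfiability problem of $F^+$ is not elementary,
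because that of monadic second-order logic on finite words is not
\cite{stockmeyer74}. It is decidable, as the proof of Lemma~\ref{Lsorts}
shows.

\begin{ex}
In \emph{She saw her}, the two pronouns have disjoint reference. A grammar
may state this as
$\neg(\fn{index}\fn{subject}x_0\doteq\fn{index}\fn{object}x_0)$.
One might try to enforce an inequation by giving its two sides different
atomic values. This fails in general. The grammar of \cite{trautwein95}
reaches a node by spelling its name in binary. In the same way, a fixed
grammar can read the edges of any graph and impose an inequation for each.
Then no finite set of atomic values suffices.
\end{ex}

\paragraph{Constraining equations.}
In LFG, defining equations build a structure, and other conditions are then
evaluated in that structure \cite{kb82}.

\begin{defin}
In a \emph{checked grammar}, each rule has a formula of $F_L$ and a
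\emph{check}, which is a Boolean combination of equations. A derivation is
valid if its formula $\Phi$ is satisfiable and the checks of all its rules
are true in $M_\Phi$.
\end{defin}

Checks express constraining equations, existential constraints and their
negations. Moreover, when the formulas are primitive, every node that they
mention is the value of a variable or a constant. So we can impose a
Boolean combination of equations on all nodes, by checking it for each
variable. The completeness and coherence conditions of LFG have this form.

\paragraph{Checks suffice.}
We will often say that a rule \emph{guesses} one of finitely many
possibilities. This means that it is replaced by one rule for each
possibility, with the same rewrite part. The next lemma combines two known
ideas: sorts are tree automata \cite{tw68}, and inequations can be tested
in the principal graph \cite{smolka92}.

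\begin{lem}\label{Lsorts}
Every grammar over $F^+$ can be converted into a checked grammar with the
same trees and no new rewrite rules.
\end{lem}
\begin{proof}
By \cite{tw68}, one deterministic bottom-up automaton recognizes all sorts
of the grammar. Let $Q$ be its set of reachable states. A \emph{type} is a
constant or a partial function from $L$ to $Q$. The type of a constant is
that constant. The type of any other node maps $f$ to the state of its
$f$-successor, if there is one. A node of type $t$ has a state $\delta(t)$,
and the state determines which sorts hold.

Each rule first guesses, for each of its path terms, how far the path
exists, and names the nodes along it by local variables. It also guesses
which of the named nodes are equal and which sorts they have. We keep the
guesses that make its formula true. Now every formula is a conjunction of
primitive equations and literals $\neg(x\doteq y)$, $fx{\uparrow}$, $R(x)$
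and $\neg R(x)$.

Next, the rule guesses a type $t_x$ for each of its variables. We keep the
guess if it agrees with the conjuncts, in the following sense. For
$x\doteq a$ we need $t_x=a$. For $fx\doteq y$ we need
$t_x(f)=\delta(t_y)$. For $fx{\uparrow}$ we need that $t_x$ is a constant
or is undefined at $f$. The sort literals of $x$ must hold for the state
$\delta(t_x)$. The formula of the new rule consists of the primitive
equations and, for each $x$, one more equation. This is $x\doteq t_x$ if
$t_x$ is a constant in $A$, and $\fn{type}x\doteq t_x$ otherwise, with a new
attribute and new constants. The check consists of the inequations.

Suppose that an old derivation has a model. We guess according to this
model and add the \textsc{type}-edges. This gives a model of the new
formula in which the inequations hold. By Fact~\ref{Fprinc}, they hold in
the principal graph.

Conversely, take the principal graph of a valid new derivation. Every node
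other than a constant is the value of a variable, and variables with the
same value have the same guessed type. Delete the \textsc{type}-edges and
the new constants. Every remaining edge stems from an equation
$fx\doteq y$, so it agrees with the guessed types. If a node has guessed
type $t$, and $t(f)$ is defined but the node has no $f$-edge, add an
$f$-edge to a new tree with state $t(f)$. By induction from the leaves,
every node now has the type that was guessed for it. Hence all literals
are true.
\end{proof}

\section{No gain in generative power}\label{Sgain}

In this section we will remove the checks. We first reduce them to four
kinds of tests. Then we construct the tours, and use them to express the
tests by equations. Finally, we make the rewrite rules regular.

\subsection{A normal form}

\begin{defin}
A \emph{system} consists of a finite set $X$ of variables, some of which
are called \emph{old}, and of
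\begin{enumerate}
\item \emph{identities} $x\doteq y$ between different variables;
\item \emph{arcs} $fx\doteq y$, at most one for each $f$ and $x$;
\item \emph{tests} $x\sim y$, $x\not\sim y$, $\old(x)$ and $\neg\old(x)$.
\end{enumerate}
The relation $\sim$ and the principal graph are those of the identities and
arcs. The test $\old(x)$ says that the class of $x$ contains an old
variable. The system is \emph{correct} if its principal graph is acyclic
and all its tests hold.
\end{defin}

Suppose that each rule is annotated with a system, whose variables include
$x_0,\ldots,x_k$ and a variable $x_a$ for each $a\in A$. The system of a
derivation is the disjoint union of the systems of its rules, together with
further identities, the \emph{links}. These join the $x_i$ of a mother to
the $x_0$ of her $i$-th non-terminal daughter, and her $x_a$ to the $x_a$ of
each such daughter. The derivation is valid if its system is correct.

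\begin{lem}\label{Lnormal}
Every checked grammar can be converted into a grammar annotated with
systems that has the same trees and no new rewrite rules.
\end{lem}
\begin{proof}
Replace each constant $a$ by $x_a$. Add the checks $\neg(x_a\doteq x_b)$ for
$a\neq b$, and $fx_a{\uparrow}$ for all $f$ and $a$. The links put all
copies of $x_a$ in one class. The new checks say that these classes can
serve as the constants. So validity is preserved. Now write the formulas
with primitive equations, and call all their variables old. In a
derivation, every node of the principal graph $M$ is the class of an old
variable.

For each path term $px$ in a check, add variables that name the nodes along
the path. That is, put $x_\epsilon=x$, and add a new variable $x_{fq}$ and
the arc $fx_q\doteq x_{fq}$ for each step of the path. Such an arc either
follows an edge that is present, or attaches a new leaf. So the new
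principal graph is $M$ with some trees attached. Therefore $px\doteq qy$ is
true in $M$ if, and only if, $x_p\sim y_q$ and $\old(x_p)$ hold. The rule
guesses the outcomes of these tests, and we keep the guesses that make its
check true.

Finally, as long as a rule has two arcs $fx\doteq y$ and $fx\doteq z$,
replace the second by $y\doteq z$. Drop identities $x\doteq x$. Neither
step changes the principal graph.
\end{proof}

\subsection{A tour of each node}

Fix a system. We give each variable $x$ a number of \emph{ports}. It has a
\emph{main port}, which we also call $x$. It has one port for each identity
in which it occurs, and one for each arc $fz\doteq x$ that ends in it. So an
identity has two ports and an arc has one. Arrange the ports of each
variable in a cycle, and let $\rho$ be the resulting permutation of all
ports. For each port $e$ we take a new variable $\win(e)$, and we write
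$\wout(e)$ for $\win(\rho e)$. One may think of these variables as wires
that enter and leave the port.

A \emph{choice} declares each identity and each arc to be \emph{active} or
\emph{idle}. Table~\ref{Twires} gives the \emph{wire equations} of a
choice. An active identity splices two cycles. An active arc $fx\doteq y$
splices the cycle of $y$ into the $f$-values of the wires at $x$.

\begin{table}[ht]
\centering
\fbox{\begin{tabular}{lll}
(W1) & $\win(e)\doteq\wout(e)$
     & $e$ a port of an idle identity or arc\\[2pt]
(W2) & $\win(e)\doteq\wout(e')\ \wedge\ \win(e')\doteq\wout(e)$
     & $e,e'$ the ports of an active identity\\[2pt]
(W3) & $f\,\wout(x)\doteq\win(e)\ \wedge\ f\,\win(x)\doteq\wout(e)$
     & $e$ the port of an active arc $fx\doteq y$\\[2pt]
(W4) & $f\,\win(x)\doteq f\,\wout(x)$
     & $f\in L$, no active arc $fx\doteq y$
\end{tabular}}
\caption{The wire equations.}\label{Twires}
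\end{table}

\begin{ex}
Take the identity $x\doteq x'$ and the arcs $fx\doteq y$ and
$fx'\doteq y'$, all active. Let $d$ and $d'$ be the ports of the arcs. From
(W2) we get $\wout(x)\doteq\win(x')$. Then (W3) gives
\[ \wout(y)=\win(d)\doteq f\,\wout(x)\doteq f\,\win(x')\doteq\wout(d')
   =\win(y'). \]
Likewise $\wout(y')\doteq\win(y)$. So $y$ and $y'$ lie on one tour, although
no equation mentions both.
\end{ex}

\begin{lem}\label{Ltour}
Let the principal graph of a system be acyclic. To every choice there
corresponds a permutation $\pi$ of $X$, with $\pi x\sim x$ for all $x$, such
that the following holds.
\begin{enumerate}
\item[(a)] The wire equations imply $\wout(x)\doteq\win(\pi x)$ for all $x$.
\item[(b)] For some choice, the cycles of $\pi$ are exactly the classes,
and the wire equations have a model in which the $\win(x)$, $x\in X$, are
distinct nodes and not constants.
\end{enumerate}
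\end{lem}
\begin{proof}
We treat the classes in a topological order. When we come to a class $D$,
the permutation $\pi$ is known on all classes that have an edge to $D$. The
ports of $D$ are the ports of its variables.

\paragraph{The permutation.}
We define a permutation $\sigma$ of the ports of $D$. It fixes the main
ports and the ports of idle identities and arcs. It exchanges the two ports
of an active identity. Now let $e$ be the port of an active arc
$fx\doteq y$ with $y\in D$. Let $x'$ be the first variable among
$\pi x,\pi^2x,\ldots$ from which an active $f$-arc departs. Then $\sigma e$
is the port of that arc. It is a port of $D$ by~(\ref{Econg}). The map
$x\mapsto x'$ permutes the variables of its class that have an active
$f$-arc, so $\sigma$ is indeed a permutation.

Put $\theta=\rho\sigma$, where $\sigma$ is applied first. For $x\in D$, let
$\pi x$ be the first main port among $\theta x,\theta^2x,\ldots$ This is a
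permutation of $D$.

\paragraph{Part (a).}
We claim that the wire equations imply
\begin{equation}\label{Estep}
 \win(e)\doteq\wout(\sigma e)=\win(\theta e)
\end{equation}
for every port $e$ of $D$ other than a main port. For idle ports and for
identities this is (W1) and (W2). Let $e$ be the port of an active arc
$fx\doteq y$, and let $x'$ be as above. Part~(a) holds for the class of $x$
by induction. Together with (W4) it gives
\[ f\,\wout(x)\doteq f\,\win(\pi x)\doteq f\,\wout(\pi x)\doteq\cdots
   \doteq f\,\win(x'). \]
By (W3), the first term equals $\win(e)$ and the last equals
$\wout(\sigma e)$. This proves the claim. For a main port $x$ we have
$\wout(x)=\win(\theta x)$. Applying~(\ref{Estep}) until the next main port
is reached yields $\wout(x)\doteq\win(\pi x)$.

\paragraph{Part (b): the choice.}
We divide the ports other than the main ports into \emph{bundles}. The two
ports of an identity form a bundle. For a class $C$ and an attribute $f$,
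the ports of all arcs $fx\doteq y$ with $x\in C$ form a bundle. Each bundle
lies within one class.

Start with each variable in a block of its own, and go through the bundles
one by one. If a bundle meets at least two of the current blocks, select
one of its ports in each block that it meets, and fuse these blocks.
Otherwise select nothing. An identity or arc is active if its ports are
selected. At the end, lying in the same block is an equivalence relation
that is contained in $\sim$, contains the identities and
obeys~(\ref{Econg}). Hence the final blocks are the classes.

Assume by induction that $\pi$ is a single cycle on each class before $D$.
Then $\sigma$ permutes the selected ports of each bundle of $D$ in a single
cycle. So $\sigma$ is a product of disjoint cycles
$\sigma_1,\ldots,\sigma_r$, which we list in the order in which their
bundles were treated. If a permutation is multiplied by a cycle whose
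points lie in pairwise different cycles of it, then these cycles are fused
into one and the others are unchanged. Therefore the cycles of
$\rho\sigma_1\cdots\sigma_i$ are the port sets of the blocks in $D$ after
$i$ fusions. In particular, $\theta$ is a single cycle on the ports of $D$,
and $\pi$ is a single cycle on $D$.

\paragraph{Part (b): the model.}
Take a node $[x]$ for each $x\in X$, and one further node $\bot$. Let
$\win(e)$ be $[x]$, where $x$ is the first main port among
$e,\theta e,\theta^2e,\ldots$ Then $\win(x)=[x]$ and $\wout(x)=[\pi x]$.
Also~(\ref{Estep}) holds, and with it (W1) and (W2).

It remains to define the $f$-edge from $[x]$. If no active $f$-arc departs
from the class of $x$, the edge leads to $\bot$. Otherwise it leads to
$\wout(e')$, where $e'$ is the port of the first active $f$-arc that departs
from one of $x,\pi x,\pi^2x,\ldots$ If $x$ has no active $f$-arc, then
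$[x]$ and $[\pi x]$ have the same $f$-successor, which is (W4). If $x$ has
one, with port $e$, then $f[x]=\wout(e)$ and
$f[\pi x]=\wout(\sigma e)=\win(e)$, which is (W3). Every edge from $[x]$
leads to $\bot$, or to some $[y]$ with $y$ in a later class. So the graph is
acyclic.
\end{proof}

\subsection{The tests as equations}

We add two further guesses to a choice. Some variables are declared to be
\emph{leaders}, and each test $x\not\sim y$ is given a \emph{direction},
from $x$ to $y$ or from $y$ to $x$. We number the tests $x\not\sim y$ so that
tests with a common variable have different numbers. In a derivation, the
position of a test in its rule will do.

Table~\ref{Ttests} gives the remaining equations. All attributes in it are
new. The $n_x$ are new variables, and $x^+$ is the successor of $x$ in a
fixed linear order of $X$. For the last $x$, the variable $n_{x^+}$ is one
more new variable. The \emph{translation} of the system under a guess is
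the conjunction of its identities and arcs and the equations of both
tables. It is a formula of $F_L$.

\begin{table}[ht]
\centering
\fbox{\begin{tabular}{lll}
(T1) & $\fn{first}x\doteq\fn{cell}\wout(x)\ \wedge\ \fn{id}x\doteq n_x$
     & $x$ a leader\\[2pt]
(T2) & $\fn{next}\fn{cell}\win(x)\doteq\fn{cell}\wout(x)$
     & $x$ not a leader\\[2pt]
(T3) & $\fn{next}n_x\doteq n_{x^+}$ & all $x$\\[2pt]
(T4) & $\fn{old}x\doteq +$ & $x$ old, or a test $\old(x)$\\[2pt]
(T5) & $\fn{old}x\doteq -$
     & $x$ a leader that is not old,\\
     & & or a test $\neg\old(x)$\\[2pt]
(T6) & $\fn{id}x\doteq\fn{id}y$ & a test $x\sim y$\\[2pt]
(T7) & $\fn{ne}_{\!j}\,\fn{cell}\win(x)\doteq y$
     & test number $j$, directed from $x$ to $y$
\end{tabular}}
\caption{The equations for the tests.}\label{Ttests}
\end{table}

The purpose of (T1) and (T2) is to hang below each node a list with one
cell for each variable that denotes it. Each variable thus owns a place
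below its node, where it can attach edges without disturbing the others.

\begin{lem}\label{Ltests}
A system is correct if, and only if, its translation is satisfiable under
some guess.
\end{lem}
\begin{proof}
We prove the two directions separately.

\paragraph{If:}
take a model of the translation. It satisfies the identities and arcs. So
the principal graph of the system is acyclic, and variables in one class
have the same value. Let $\pi$ be given by Lemma~\ref{Ltour}. By (T1), (T2)
and part~(a) of that lemma, $\fn{cell}\win(x)$ exists for every $x$. Call
this node $c_x$. If $x$ is a leader, there is an edge from the value of $x$
to $c_{\pi x}$. Otherwise there is an edge from $c_x$ to $c_{\pi x}$.

A cycle of $\pi$ without a leader would give a cycle in the model. So every
cycle of $\pi$ contains a leader. It follows that every class contains a
leader, and that every $c_x$ can be reached from the value of $x$.

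Consider a test $x\not\sim y$, directed from $x$ to $y$. By (T7) there is a
non-empty path from the value of $x$, through $c_x$, to the value of $y$.
The model is acyclic, so these values differ. Hence $x\not\sim y$.

Consider a test $x\sim y$. Take leaders $z\sim x$ and $z'\sim y$. By (T1)
and (T6), $n_z$ and $n_{z'}$ have the same value. By (T3) and acyclicity,
this forces $z=z'$. Hence $x\sim y$.

Finally, if the class of $x$ contains an old variable, then $\fn{old}x$ is
$+$ by (T4). If it does not, then it has a leader that is not old, and
$\fn{old}x$ is $-$ by (T5). So the tests $\old(x)$ and $\neg\old(x)$ hold as
well.

\paragraph{Only if:}
let the system be correct. Take the choice and the model of
Lemma~\ref{Ltour}(b). Take one leader in each class, an old one if
possible. Fix a topological order of the classes, and direct each test
$x\not\sim y$ from the earlier class to the later one.

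We put together the principal graph, the model of the wire equations, the
constants $+$ and $-$, and new nodes for all $c_x$ and $n_x$. We add a
\textsc{cell}-edge from $\win(x)$ to $c_x$, and the edges that (T1)--(T5)
and (T7) ask for. No node receives two edges with the same label. For
\textsc{first} and \textsc{id}, this holds because a class has one leader.
For \textsc{old}, it holds by the choice of the leaders and because the
tests are true. For $\fn{ne}_{\!j}$, it holds by the numbering. Equation
(T6) is true because $x$ and $y$ are the same node.

To see that the graph is acyclic, order its nodes as follows. First come
the nodes of the wire model, in a topological order. Then come the classes
in their order, each directly followed by its cells
$c_{\pi z},c_{\pi^2z},\ldots,c_z$, where $z$ is its leader. Then comes the
chain of the $n_x$, and then the constants. Every edge points forward.
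\end{proof}

\begin{thm}\label{Tmain}
Every grammar over $F^+$, and every checked grammar, can be converted
effectively into a grammar over $F_L$ with the same trees and no new
rewrite rules.
\end{thm}
\begin{proof}
By Lemmas~\ref{Lsorts} and~\ref{Lnormal}, we may assume that the rules are
annotated with systems. We show that the translation of the system of a
derivation can be written down rule by rule.

The ports of a variable are determined by its rule. In particular, $x_0$
and the $x_a$ have a link to a mother exactly when the left-hand side is
not the start symbol. We let the mother guess whether a link is active, and
write its equations. For this she needs the variables $x_0$ and $x_a$ of the
daughter, and the variables $\win(e)$ and $\wout(e)$ for the ports $e$ of
their upward links. We order $X$ by a preorder traversal of the tree. Then
the variables of a subtree are consecutive, and the chain (T3) needs two
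more variables per non-terminal, for the two ends of its part of the chain.
All other guesses and equations concern the variables of a single rule.

So each non-terminal carries a fixed tuple of variables, and each rule
makes one of finitely many guesses. The formulas of the new derivations of
a tree are the translations of the systems of its old derivations, under
all guesses. By Lemma~\ref{Ltests} the trees are the same.
Fact~\ref{Fwrap} removes the tuples.
\end{proof}

The theorem does not assume off-line parsability. Since there are no new
rewrite rules, it preserves that property. The new grammar may be very
large. Indeed, no elementary conversion exists for $F^+$, for on grammars
with one rule it would decide satisfiability in elementary time.

\subsection{A regular grammar suffices}

Torenvliet and Trautwein \cite{tt95} simulate a context-free grammar by a
regular one that keeps a stack in its feature-graph. The same method works
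when the context-free rules carry formulas.

\begin{lem}\label{Lreg}
The language of an off-line parsable grammar over $F_L$ is generated by a
grammar over $F_L$ whose rewrite rules have the forms $B\to aB'$, $B\to a$
and $S\to\epsilon$, where $S$ is the start symbol.
\end{lem}
\begin{proof}
In a tree of the given grammar, no path has two nodes with the same
non-terminal and the same span of the input. So subtrees with an empty
yield have bounded size, and boundedly many nodes share a non-empty span.
A tree for a string of length $n\geq1$ has at most $2n-1$ non-empty spans.
Hence it has at most $cn$ nodes, for a constant $c$.

We write lists with attributes \textsc{hd} and \textsc{tl} and a constant
$\nil$. A new non-terminal $Z$ carries three lists $u,v,s$. The list $u$ is
the input that has not yet been generated, and $v$ is the input that has
not yet been matched. The list $s$ is a stack, whose entries have a symbol
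under \textsc{cat} and, for non-terminals, a node under \textsc{val}. There
are two kinds of \emph{moves} from $v,s$ to $v',s'$.
\begin{itemize}
\item \emph{Expand} by a rule $B\to\alpha$ with formula $\varphi$. We
require $\fn{cat}\fn{hd}s\doteq B$, $\fn{val}\fn{hd}s\doteq x_0$,
$v'\doteq v$ and $\varphi$, with new local variables for those of the rule.
The list $s'$ consists of entries for the symbols of $\alpha$, followed by
$\fn{tl}s$. The entry of the $i$-th non-terminal has $x_i$ under
\textsc{val}.
\item \emph{Match} a terminal $b$. We require $\fn{cat}\fn{hd}s\doteq b$,
$\fn{hd}v\doteq b$, $s'\doteq\fn{tl}s$ and $v'\doteq\fn{tl}v$.
\end{itemize}
For each terminal $a$ and each sequence of at most $c$ moves there is a
rule $Z\to aZ$. It performs these moves and requires $\fn{hd}u\doteq a$ and
$u'\doteq\fn{tl}u$. There is also a rule $Z\to a$ with the same equations,
in which the three resulting lists must be $\nil$. The start symbol $S$ has
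copies of all these rules. They require in addition that $u\doteq v$, and
that $s$ consists of one entry for the old start symbol. We add
$S\to\epsilon$ if the empty string is in the language.

In a valid derivation of a non-empty string $w$, the first $u$ spells $w$.
By induction, the length and the symbols of each stack are determined by
the preceding moves. So the moves form a leftmost derivation of $w$ in the
given grammar, and the formula of that derivation is satisfied. Conversely,
a valid derivation of $w$ takes at most $c|w|$ moves, which we distribute
over $|w|$ rules. We add the lists to a model. No edge leads from the model
to the lists, so no cycle arises. Fact~\ref{Fwrap} completes the proof.
\end{proof}

\begin{thm}\label{Tclass}
The following kinds of grammars generate the same languages:
\begin{enumerate}
\item off-line parsable grammars over $F^+$;
\item off-line parsable checked grammars;
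\item off-line parsable regular grammars over $F_L$.
\end{enumerate}
Each of these languages is recognized in $O(n\log n)$ steps by a
nondeterministic random access machine.
\end{thm}
\begin{proof}
The third kind is a special case of the other two. The converse follows
from Theorem~\ref{Tmain} and Lemma~\ref{Lreg}. To recognize a string of
length $n\geq 1$, guess the $n$ rules of the regular grammar and apply
Fact~\ref{Fprinc}.
\end{proof}

In particular, the complexity of $F^+$ is not a lower bound for any of its
fixed off-line parsable grammars. The theory is not elementary, while the
hardest of these grammars are NP-complete, just like the grammar of
\cite{trautwein95}.

\section{On weak subsumption}\label{Sweak}

After the previous section, one may suspect that no reasonable decidable
extension of $F_L$ adds languages. We will now give evidence to the
contrary, with a theory that is far easier than $F^+$.

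D\"orre \cite{doerre91} introduced weak subsumption for the description of
coordination. A node $u$ \emph{weakly subsumes} a node $u'$, written
$u\sqsubseteq u'$, if every path that exists from $u$ also exists from $u'$,
and every path that leads from $u$ to a constant leads from $u'$ to the same
constant. The formulas of $F^\sqsubseteq$ are the conjunctions of equations
and constraints $ps\sqsubseteq qt$, where both paths must exist.
Fact~\ref{Fwrap} holds for $F^\sqsubseteq$ with the same proof. The next
fact is known \cite{doerre91,mnp00}. We include a proof for our finite
feature-graphs.

\begin{fact}\label{Fweak}
Satisfiability in $F^\sqsubseteq$ is decidable in polynomial time.
\end{fact}
\begin{proof}
Write paths in the order in which they are followed. Let $\ell(u)$ consist
of the paths that exist from $u$, and of the words $pa$ such that $p$ leads
from $u$ to the constant $a$. A formula in primitive form imposes the
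following conditions. We have $\epsilon\in\ell(x)$ for all $x$, and
$a\in\ell(x)$ for $x\doteq a$. A constraint $x\sqsubseteq y$ gives one
inclusion, and $x\doteq y$ gives two. An equation $fx\doteq y$ says that
$fw\in\ell(x)$ if, and only if, $w\in\ell(y)$.

The least languages that meet these conditions are closed under prefixes.
They describe the reachable configurations of a pushdown system, so finite
automata for them can be computed in polynomial time \cite{ehrs00}. If the
formula is satisfiable, these languages are finite, and none contains words
$pa$ and $ps$ with $a$ a constant and $s$ another symbol. Both properties
can be tested on the automata in polynomial time. If they hold, the
languages and their non-empty quotients by paths are the nodes of a model,
with $\{\epsilon,a\}$ as the constant $a$.
\end{proof}

Table~\ref{Tgram} gives a regular grammar $G_\sqsubseteq$ over
$F^\sqsubseteq$. It uses the device of \cite{trautwein95}: the variable with
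binary name $u$ is stored under the attribute \textsc{v}, at the end of the
path $u$ from a fixed node $r$. The string $uc$ encodes $x_u\doteq c$, for
$c\in\{+,-\}$. The strings $u\,\mathsf{f}_0\,w\,\sharp$,
$u\,\mathsf{f}_1\,w\,\sharp$ and $u\,\mathsf{s}\,w\,\sharp$ encode
$0\,x_u\doteq x_w$, $1\,x_u\doteq x_w$ and $x_u\sqsubseteq x_w$. A conjunction
is encoded by concatenation.

\begin{table}[ht]
\centering
\fbox{\begin{tabular}{lll}
$S\to U(r,r)$ & & \\
$U(r,m)\to\epsilon$ & & \\
$U(r,m)\to b\ U(r,m')$ & $b\,m\doteq m'$ & $b\in\{0,1\}$\\
$U(r,m)\to c\ U(r,r)$ & $\fn{v}m\doteq c$ & $c\in\{+,-\}$\\
$U(r,m)\to o\ W_o(r,y,r)$ & $\fn{v}m\doteq y$
  & $o\in\{\mathsf{f}_0,\mathsf{f}_1,\mathsf{s}\}$\\
$W_o(r,y,m)\to b\ W_o(r,y,m')$ & $b\,m\doteq m'$ & $b\in\{0,1\}$\\
$W_{\mathsf{f}_b}(r,y,m)\to\sharp\ U(r,r)$ & $b\,y\doteq\fn{v}m$
  & $b\in\{0,1\}$\\
$W_{\mathsf{s}}(r,y,m)\to\sharp\ U(r,r)$ & $y\sqsubseteq\fn{v}m$ &
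\end{tabular}}
\caption{The grammar $G_\sqsubseteq$. A repeated variable abbreviates an
equation.}\label{Tgram}
\end{table}

\begin{fact}\label{Fgram}
The grammar $G_\sqsubseteq$ is off-line parsable, and its language is in P.
It generates the encoding of a formula if, and only if, the formula is
satisfiable.
\end{fact}
\begin{proof}
There are no detours, and every string has at most one derivation. So the
language is in P by Fact~\ref{Fweak}. A model for the derivation of an
encoding gives a model of the formula, by reading off the values under
\textsc{v}. Conversely, a model of the formula is extended by placing the
tree of the names above it.
\end{proof}

A \emph{branching program} is an acyclic graph with a source, an accepting
sink and a rejecting sink. Every node other than a sink is labeled with a
Boolean variable, and has a $0$-edge and a $1$-edge. An assignment
determines a path from the source. The program is \emph{unsatisfiable} if
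no assignment leads to the accepting sink. The reduction below splits the
variables into two halves, as is usual in fine-grained complexity; compare
\cite{ahww16} for branching programs and \cite{ow20} for the intersection of
two automata.

\begin{thm}\label{Tweak}
Suppose that the language of $G_\sqsubseteq$ is generated by a grammar of
one of the kinds in Theorem~\ref{Tclass}. Then the unsatisfiability of
branching programs with $N$ variables and $m$ nodes can be decided in
nondeterministic time $2^{N/2}m^{O(1)}$ on a random access machine.
\end{thm}
\begin{proof}
Let $\Pi$ be a branching program. We may assume $N\leq m$. Split the
variables into two halves. For each assignment $g$ to one of the halves,
let $\Pi_g$ be a copy of $\Pi$ without the edges that contradict $g$. We
construct a formula $\Psi$ with a variable for each node of each copy, and
one more variable $z$. Each remaining edge from $x$ to $y$ with label $b$
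gives an equation $b\,x\doteq y$. The accepting sink of $\Pi_g$ is equated
with $+$ if $g$ belongs to the first half, and with $-$ otherwise. For the
source $x$ of each copy, we add $x\sqsubseteq z$. We claim that $\Psi$ is
satisfiable if, and only if, $\Pi$ is unsatisfiable.

Suppose that $\Pi$ accepts the assignment with halves $g$ and $h$. Its path
survives in both $\Pi_g$ and $\Pi_h$. In a model of $\Psi$, this path would
lead from $z$ to both $+$ and $-$. So there is no model.

Suppose that $\Pi$ is unsatisfiable. Then no path from the source to the
accepting sink survives both in a copy $\Pi_g$ of the first half and in a
copy $\Pi_h$ of the second half, for it would be the path of the combined
assignment. Let $z$ be the root of the unfolding of $\Pi$ into a tree.
Replace the leaf of an accepting path by $+$ if that path survives in a copy
of the first half, and by $-$ if it survives in a copy of the second half.
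Together with the copies, this is a model of $\Psi$.

The encoding of $\Psi$ can be written down in time $2^{N/2}m^{O(1)}$. By
Fact~\ref{Fgram}, it is in the language of $G_\sqsubseteq$ exactly when
$\Pi$ is unsatisfiable. Now apply the time bound of Theorem~\ref{Tclass}.
\end{proof}

A Boolean formula over $\wedge,\vee,\neg$ can be turned into a branching
program of about the same size. So the conclusion would give refutations
of length $2^{N/2}m^{O(1)}$ for all unsatisfiable formulas of size $m$. We
know of no such algorithm. The hypothesis that there is none is modeled on
\cite{cgimps16}, but it concerns arbitrary branching programs. We assume
nothing about formulas of bounded clause width, for which subexponential
algorithms have recently been reported; see \cite{kpsxz26}. We have not
proved the separation without a hypothesis.

\section{Conclusions}\label{Sconc}

In this paper, we have compared feature theories by what their grammars
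generate. Over finite acyclic feature-graphs, negation, monadic
second-order sorts and constraining equations make grammars shorter, but
they add no trees and no strings. Weak subsumption does add languages to
those of the off-line parsable grammars, provided that the hypothesis on
branching programs holds. So the order of feature theories by complexity
can differ from their order by generative power, and under that hypothesis
it is even reversed. This supports Trautwein's advice to study grammars as
a whole.

Three cases are not covered by our proofs. The first is that of cyclic
feature-graphs, since all our tests rest on acyclicity. The second is that
of inequations which compare the trees below two nodes, rather than the
nodes themselves. The third is functional uncertainty between two given
nodes. For none of these do we know whether the off-line parsable grammars
stay within the class of Theorem~\ref{Tclass}.

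\end{document}
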